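\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\bp}{\pmb{p}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\muos}{\mu_{\rm os}}
\newcommand{\mucv}{\mu_{\rm CVS}}
\newcommand{\hmuos}{\widehat{\mu}_{\rm os}}
\newcommand{\hmucv}{\widehat{\mu}_{\rm CVS}}
\newcommand{\hmuin}{\widehat{\mu}_{\rm in}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Av}{\operatorname{Av}}
\newenvironment{pr}[1]{\par\medskip\noindent\textit{#1.}\ }{\hfill$\square$\par\bigskip}

\begin{document}

\title*{The out-of-source error versus the pooled error in multi-source cross validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{
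When data come from several sources, a decision rule can be tested on one source after being trained either on a single foreign source or on all foreign sources pooled. The first procedure gives the out-of-source error, and the second gives the pooled error. We ask when the pooled error is the smaller one, whatever the distributions of the sources. For regular empirical risk minimizers, this holds for all source sizes if and only if the rule is a generalized mean and the loss is convex in that mean. Among location losses, only the quadratic ones qualify. For $k\ge3$ sources of equal size and risks with condition number $\kappa$, we find the exact threshold on $\kappa$ up to which the ordering is guaranteed. It is the root of an explicit cubic and grows like $\sqrt{k/2}$. For arbitrary sizes, the threshold exceeds $1$ by $(1-\pmax)/\sqrt{\pmax}$, up to absolute constants, where $\pmax$ is the share of the largest source. Finally, pooling can inflate the error by the factor $1+(\kappa-1)^2/4$, and by no more.
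}

\section{Introduction}
\label{sec.intr}

A prediction rule is often built from the records of several hospitals and then used in a hospital that contributed no records. The hospitals differ in their patients, their instruments and their protocols. Ordinary cross validation mixes the records, and so it does not measure the error caused by these differences.

Two cross validation procedures respect the sources. \citet{GS2013} hold out one source and train the rule on the union of the others. We call the resulting error the {\it pooled error}, $\mucv$. \citet{AM2016} train the rule on a single foreign source, selected with probability proportional to its size, and obtain the {\it out-of-source} (OOS) error, $\muos$. The cross-study validation of \citet{Bernau2014} also trains on one source at a time.

The pooled rule uses all the observations that any of its competitors uses, and \citeauthor{AM2016} find $\mucv<\muos$ in the example for which they calculate both errors. We are interested in the extent to which this inequality is a general law. In other words, when is it certain that training on all the foreign sources is no worse than training on one of them chosen at random?

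The closest statistical literature compares pooling with ensembles of single-source rules \citep{PP2018}. \citet{GPP2019} derive, for ridge regression under a mixed effects model, the level of heterogeneity beyond which an ensemble is better than pooling. \citet{RM2026} compare the two in high-dimensional ridge regression when the sources share their coefficients. These results rest on a model that links the sources. The inequalities below need no such model. They hold for each data set, at every sample size, and however far apart the optimal decisions of the sources are.

In optimization, \citet{HR2020} and \citet{ZGH2024} describe where the minimizer of a sum of smooth strongly convex functions can lie, given the minimizers of the summands. We use the latter result. It concerns one sum, whereas the pooled error involves $k$ overlapping sums, each evaluated on the omitted function. The distinction matters. For a single held-out source, pooling can be worse at every condition number $\kappa>1$; a threshold appears only after averaging over the held-out sources. To our knowledge, neither this threshold nor the losses for which $\mucv\le\muos$ always holds have been determined before.

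Section \ref{sec.motiv} gives motivating examples, and Section \ref{sec.F-N} sets the framework. The results are stated in Section \ref{sec.comp}, illustrated numerically in Section \ref{sec.num} and discussed in Section \ref{sec.disc}. Appendix \ref{app.known} lists the existing results that we use, and Appendix \ref{app.pr} gives the proofs.

\section{Motivation}
\label{sec.motiv}

\citet[Example 2]{AM2016} take ten observations from each of $N(-\mu,1)$, $N(0,1)$ and $N(\mu,1)$, with the sample mean and the squared error loss. They obtain $\mucv=1.05+\frac32\mu^2$ and $\muos=1.1+2\mu^2$. Here the pooled rule is an average of the single-source rules, so Jensen's inequality explains the ordering. A small change in the problem reverses it.

\begin{example}
\label{ex.reg}
Consider three sources of ten observations $Z=(X,Y)$ each, and fit a slope by least squares, with $L(Z,d)=(Y-dX)^2$. In the first source $X=\pm2$ and $Y=\beta X+\epsilon$. In the other two $X=\pm1$ and $Y=\epsilon$. The noise $\epsilon\sim N(0,1)$ is independent of $X$. A slope $d$ has risk $1+4(d-\beta)^2$ in the first source and $1+d^2$ in the others.

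The single-source slopes follow $N(\beta,1/40)$, $N(0,1/10)$ and $N(0,1/10)$. The pooled slope follows $N(0,1/20)$ when the first source is held out, and $N(4\beta/5,1/50)$ otherwise. Therefore,
\[
\muos=1.175+\tfrac53\beta^2,\qquad \mucv=1.08+\tfrac{44}{25}\beta^2,
\]
and pooling is worse when $\beta^2>57/56$. Larger samples do not remove the effect, since they leave the coefficients of $\beta^2$ unchanged.
\end{example}

\begin{example}
\label{ex.med}
Let the rule be the sample median, with the absolute error loss. Take four sources of equal size, two concentrated at $0$ and two at $1$. The pooled rule is always wrong, so $\mucv=1$, while $\muos=2/3$. This is the familiar failure of leave-one-out for the majority rule \citep{Kohavi1995}.
\end{example}

In Example \ref{ex.reg} the curvatures of the risks differ by a factor of $4$. We will see that, for three sources of equal size, the critical factor is $1.479\ldots$

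\section{Framework and notation}
\label{sec.F-N}

There are $k\ge3$ sources; for $k=2$ the two errors coincide. The observations $Z_1,\ldots,Z_n$ are independent. Those of the $j$th source have distribution $F_j$, and their index set $S_j$ has size $n_j=np_j\ge1$. We write
\[
\bp=(p_1,\ldots,p_k),\quad \pmax=\max_jp_j,\quad od_j=\frac{p_j}{1-p_j},\quad w_{jl}=\frac{p_l}{1-p_j}\ \ (l\ne j).
\]
The loss $L(z,d)$ is nonnegative, and the decision $d$ lies in a set $D\subseteq\RR^m$. The empirical risk of the $j$th source is $R_j(d)=n_j^{-1}\sum_{i\in S_j}L(Z_i,d)$. The decision rule minimizes the empirical risk of its training set. Thus, $\hd_j$ minimizes $R_j$, and the pooled rule $\hd_{-j}$ minimizes $\sum_{l\ne j}w_{jl}R_l$. The two estimators are
\begin{equation}
\label{eq.est}
\hmuos=\sum_{j=1}^kp_j\sum_{l\ne j}w_{jl}R_j(\hd_l),
\qquad
\hmucv=\sum_{j=1}^kp_jR_j(\hd_{-j}).
\end{equation}
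The corresponding errors are $\muos=\EE\hmuos$ and $\mucv=\EE\hmucv$. The first is the OOS error of \citet{AM2016}. The second is the error of \citet{GS2013} when the sizes are equal, and otherwise it weights the test sources as the first does. We also use the in-source training error $\hmuin=\sum_jp_jR_j(\hd_j)$.

For a finitely supported signed measure $\nu$ we put $L(\nu,d)=\int L(z,d)\,{\rm d}\nu(z)$. Gradients and Hessians are taken with respect to $d$.

\section{Comparison of the two errors}
\label{sec.comp}

We first fix the loss and let the source sizes vary. Then we fix the sizes and let the loss vary.

\subsection{Losses for which pooling is never worse}

We use the following regularity conditions.
\begin{enumerate}[leftmargin=24pt,label=\rm C.\arabic*:,ref=\rm C.\arabic*]
\item\label{c1}
$D$ is open and connected, and each $L(z,\cdot)$ is twice continuously differentiable. For every finitely supported distribution $F$, the function $L(F,\cdot)$ has exactly one stationary point $d(F)$. This point is a global minimizer, and the Hessian there is positive definite.
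\item\label{c2}
For each $d\in D$, the origin is an interior point of the convex hull of the gradients $\nabla L(z,d)$, as $z$ ranges over the sample space.
\end{enumerate}
Condition \ref{c2} says that the data can move the decision in every direction. It is standard in the theory of elicitation \citep{FZ2016}.

\begin{theorem}
\label{th.char}
Under \ref{c1} and \ref{c2}, the following are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item $\mucv\le\muos$ for $k=3$, all source sizes and all finitely supported $F_1,F_2,F_3$.
\item For each $z$, the map $F\mapsto L(z,d(F))$ is convex on the finitely supported distributions.
\item There are a bijection $\omega$ of $D$ onto a convex subset of $\RR^m$ and an $\RR^m$-valued function $T$ such that
\[
d(F)=\omega^{-1}\Big(\int T\,{\rm d}F\Big)
\]
for all finitely supported $F$, and $L(z,\omega^{-1}(\cdot))$ is convex for each $z$.
\item $\hmucv\le\hmuos$ for every $k$ and every data set.
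\end{enumerate}
\end{theorem}

Thus, Jensen's inequality for a mean is the only possible reason for a universal ordering. The main step of the proof shows that (b) forces the Hessian at the minimizer to depend on the data only through the minimizer. For likelihoods, this is the zero-curvature property that \citet{Efron1975} associates with exponential families.

\begin{corollary}
\label{cor.loc}
Let $L(z,d)=\rho(z-d)$ for $z,d\in\RR^m$, where $\rho\ge0$, $\rho(0)=0$, and $\rho$ has a continuous and everywhere positive definite Hessian. Then, $\mucv\le\muos$ for all source sizes and distributions if and only if $\rho$ is a quadratic form.
\end{corollary}

\begin{example}
For $z,d>0$, the Poisson deviance $z\log(z/d)-z+d$ and the gamma deviance $z/d-\log(z/d)-1$ satisfy \ref{c1} and \ref{c2}, and both lead to the sample mean. The first is convex in $d$, so pooling is never worse. The second is not, so Theorem \ref{th.char} gives three sources with $\mucv>\muos$.
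\end{example}

\subsection{The exact threshold for sources of equal size}

The counterexamples behind Theorem \ref{th.char} use one very large source. For fixed $\bp$, the ordering holds for many more losses. The relevant condition, for a number $\kappa\ge1$, is the following.
\begin{enumerate}[leftmargin=24pt,label=\rm C.\arabic*:,ref=\rm C.\arabic*,start=3]
\item\label{c3}
$D=\RR^m$, the $R_j$ are differentiable, and there is a positive definite matrix $H$ such that $R_j(d)-\frac12d^\top Hd$ and $\frac\kappa2d^\top Hd-R_j(d)$ are convex for all $j$.
\end{enumerate}
For least squares with design matrices $X_j$, this amounts to $H\preceq X_j^\top X_j/n_j\preceq\kappa H$ for some $H$. Hence, $\kappa$ measures the disparity between the designs, and the responses are unrestricted.

We call $\kappa$ {\it safe} for $\bp$ if $\hmucv\le\hmuos$ for all dimensions, losses and data sets with source proportions $\bp$ that satisfy \ref{c3}. Every value below a safe one is safe. We denote the supremum of the safe values by $\kappa^*(\bp)$.

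\begin{remark}
\label{rem.pop}
If \ref{c3} holds almost surely with a safe $\kappa$, then taking expectations gives $\mucv\le\muos$. Conversely, all the extremal examples below have $R_j(d)=\frac12(d-d_j)^\top A_j(d-d_j)$. They arise from the loss $\frac12\|Y-Xd\|^2$ when $F_j$ is concentrated at $(X,Y)=(A_j^{1/2},A_j^{1/2}d_j)$, and then the estimators equal the errors. So the thresholds for the errors and for their estimators are the same.
\end{remark}

Our main result is the following.

\begin{theorem}
\label{th.equal}
Let $k\ge3$ and $\bp=(1/k,\ldots,1/k)$. Let $\kappa_k$ be the unique positive root of
\begin{equation}
\label{eq.cubic}
P_k(\kappa)=k^2\kappa^3+(2k^3-6k^2+2k-1)\kappa^2-k(k-2)(2k+1)\kappa-k^2(k-2)^2.
\end{equation}
Then,
\begin{enumerate}[label=\rm(\alph*)]
\item if \ref{c3} holds with $\kappa\le\kappa_k$, then $\hmucv\le\hmuos$;
\item for each $\kappa>\kappa_k$, there is a least squares problem in $\RR^{k-1}$ that satisfies \ref{c3} and has $\mucv>\muos$;
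\item $\kappa_k=\sqrt{k/2}+3/8+O(k^{-1/2})$ as $k\to\infty$.
\end{enumerate}
In particular, $\kappa^*(\bp)=\kappa_k$.
\end{theorem}

In the extremal problem, the optimal decisions of the sources are the vertices of a regular simplex. Each risk has curvature $\kappa$ toward the center of the simplex and curvature $1$ in the orthogonal directions. Part (a) shows that no other risks, quadratic or not, reverse the ordering at a smaller $\kappa$. Its proof combines interpolation inequalities for convex functions, in the manner of \citet{DT2014} and \citet{THG2017}.

\subsection{Sources of arbitrary size}

Up to absolute constants, the threshold depends on $\bp$ only through its largest coordinate.

\begin{theorem}
\label{th.general}
For every $k\ge3$ and every $\bp$,
\[
\frac19\,\frac{1-\pmax}{\sqrt{\pmax}}\ \le\ \kappa^*(\bp)-1\ \le\ 5\,\frac{1-\pmax}{\sqrt{\pmax}}.
\]
Moreover, $2^{-1/2}-o(1)\le\kappa^*(\bp)\sqrt{\pmax}\le1+o(1)$ as $\pmax\to0$. The upper bounds hold even if only least squares problems with $m=1$ are allowed.
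\end{theorem}

Therefore, many sources are not enough to protect pooling. If one source holds half of the data, the threshold stays bounded however many sources share the other half.

\subsection{On the size of the reversal}

Above the threshold, the harm caused by pooling is still bounded in terms of $\kappa$ alone.

\begin{theorem}
\label{th.factor}
Suppose that \ref{c3} holds with $\kappa>1$. Then, for all $k$ and $\bp$,
\[
\hmucv-\hmuin\le\Big(1+\frac{(\kappa-1)^2}{4}\Big)(\hmuos-\hmuin).
\]
Consequently, $\mucv\le\{1+(\kappa-1)^2/4\}\muos$ if \ref{c3} holds almost surely. For each $\kappa$, no smaller constant is valid for all $\bp$ in either inequality, even for least squares with $k=3$ and $m=2$.
\end{theorem}

\section{Numerical illustration}
\label{sec.num}

Table \ref{tab} gives the root of \eqref{eq.cubic} and its approximation from Theorem \ref{th.equal}(c). The last row is the ratio of $\kappa^*(\bp)-1$ to $(1-\pmax)/\sqrt{\pmax}$ for equal sizes, which tends to $2^{-1/2}$. As an application, take ten regression studies of equal size whose matrices $X_j^\top X_j$ lie between $H$ and $2.5H$ for some $H$. Then $\hmucv\le\hmuos$ for all possible values of the responses.

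\begin{table}
\caption{The threshold $\kappa_k$ for $k$ sources of equal size.}
\label{tab}
\begin{tabular*}{\linewidth}{@{\extracolsep{\fill}}lrrrrrrr}
\toprule
$k$ & 3 & 4 & 5 & 10 & 20 & 50 & 100\\
\midrule
$\kappa_k$ & 1.479 & 1.675 & 1.848 & 2.523 & 3.469 & 5.328 & 7.411\\
$\sqrt{k/2}+3/8$ & 1.600 & 1.789 & 1.956 & 2.611 & 3.537 & 5.375 & 7.446\\
$(\kappa_k-1)\sqrt k/(k-1)$ & 0.415 & 0.450 & 0.474 & 0.535 & 0.581 & 0.625 & 0.648\\
\bottomrule
\end{tabular*}
\end{table}

\section{Discussion}
\label{sec.disc}

The OOS estimator can be computed without merging any data, because each source only needs to evaluate the rules fitted by the others. Our results say when it is also an upper bound for the pooled estimator. For generalized means with a convex loss it always is. For smooth strongly convex risks it is, provided that their curvatures are comparable to the degree given by Theorems \ref{th.equal} and \ref{th.general}. Beyond that degree, pooling can be worse than discarding all foreign sources but a random one.

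Three points remain open. For unequal sizes we have determined the threshold only up to the constants of Theorem \ref{th.general}. For equal sizes the extremal problem has dimension $k-1$; in a lower dimension we know only that the threshold lies between $\kappa_k$ and $1+\sqrt k$. Finally, Theorem \ref{th.char} assumes a smooth loss, so it does not cover losses such as that of Example \ref{ex.med}.

\appendix
\renewcommand\thesection{\Alph{section}}
\renewcommand\theequation{\Alph{section}.\arabic{equation}}
\renewcommand\thetheorem{\Alph{section}.\arabic{theorem}}
\renewcommand\thecorollary{\Alph{section}.\arabic{corollary}}
\renewcommand\thelemma{\Alph{section}.\arabic{lemma}}
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\setcounter{corollary}{0}

\section{On smooth strongly convex functions}
\label{app.known}

Let $\kappa>1$ and $\eta=\kappa-1$. Denote by $\CF_\kappa$ the class of differentiable $f$ on $\RR^m$ such that $f-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-f$ are convex. In any Euclidean space, define the following quadratic form of the pair $(y,g)$:
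\[
\sigma(y,g)=\ip{g-y}{\kappa y-g}=(\kappa+1)\ip yg-\kappa\|y\|^2-\|g\|^2.
\]

\begin{theorem}[Nesterov, 2004, Theorems 2.1.5 and 2.1.12]
\label{th.nest}
{\rm(a)} Let $c>0$, let $\phi$ be differentiable, and let $\phi$ and $\frac c2\|\cdot\|^2-\phi$ be convex. Then $\nabla\phi$ is $c$-Lipschitz, and
\begin{align}
\phi(x)-\phi(y)&\le\ip{\nabla\phi(y)}{x-y}+\frac c2\|x-y\|^2,\label{eq.desc}\\
\phi(x)-\phi(y)&\le\ip{\nabla\phi(x)}{x-y}-\frac1{2c}\|\nabla\phi(x)-\nabla\phi(y)\|^2.\label{eq.interp}
\end{align}
{\rm(b)} If $f\in\CF_\kappa$, then
\begin{equation}
\label{eq.sector}
\sigma\big(x-y,\nabla f(x)-\nabla f(y)\big)\ge0.
\end{equation}
\end{theorem}

\begin{theorem}[Zamani et al., 2024, Theorem 4.1]
\label{th.zgh}
Let $f_l\in\CF_\kappa$ have minimizer $d_l$, and let the weights $w_l>0$ sum to one. If $x$ minimizes $\sum_lw_lf_l$ and $\bar d=\sum_lw_ld_l$, then $(\kappa+1)\|x-\bar d\|\le\eta\sum_lw_l\|x-d_l\|$.
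\end{theorem}

Put $M=\sum_lw_l\|d_l-\bar d\|$ and $V=\sum_lw_l\|d_l-\bar d\|^2$. The sum $\sum_lw_l\|x-d_l\|$ is at most $\|x-\bar d\|+M$, and also at most $(\|x-\bar d\|^2+V)^{1/2}$. This gives

\begin{corollary}
\label{cor.zgh}
In Theorem \ref{th.zgh}, $\|x-\bar d\|\le\eta M/2$ and $\|x-\bar d\|^2\le\eta^2V/(4\kappa)$.
\end{corollary}

\section{Proofs}
\label{app.pr}
\setcounter{equation}{0}

\begin{pr}{Proof of Theorem \ref{th.char}}
Under (c), $\omega(\hd_{-j})=\sum_{l\ne j}w_{jl}\omega(\hd_l)$, so (d) follows from Jensen's inequality. Taking expectations in (d) gives (a). It remains to prove that (a) implies (b) and that (b) implies (c).

All measures in this proof are finitely supported. Put $h_z(F)=L(z,d(F))$ and $J(F)=\nabla^2L(F,d(F))$. By \ref{c1} and the implicit function theorem, $d(\cdot)$ is continuously differentiable on the closed simplex of distributions on any finite set, and
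\begin{equation}
\label{eq.der}
\frac{\rm d}{{\rm d}s}h_z\big((1-s)F+sG\big)\Big|_{s=0}=-\nabla L(z,d)^\top J(F)^{-1}\nabla L(G,d),\qquad d=d(F).
\end{equation}
In particular, $h_z$ is continuous and bounded on each such simplex.
\medskip

\noindent(a)$\Rightarrow$(b).
Take $F_1=\delta_z$, $F_2=F$, $F_3=G$ and $n_2=n_3=N$. Let $n_1\to\infty$. The losses are bounded and $p_2,p_3\to0$, so only the terms $j=1$ of \eqref{eq.est} survive. Hence,
\[
\EE h_z\big((\widehat F_N+\widehat G_N)/2\big)\le\big\{\EE h_z(\widehat F_N)+\EE h_z(\widehat G_N)\big\}/2,
\]
where $\widehat F_N$ and $\widehat G_N$ are the empirical distributions. Now let $N\to\infty$. By bounded convergence $h_z$ is midpoint convex, and by continuity it is convex.
\medskip

\noindent(b)$\Rightarrow$(c).
Convexity and \eqref{eq.der} give
\begin{equation}
\label{eq.tan}
h_z(G)-h_z(F)\ge-\nabla L(z,d)^\top J(F)^{-1}\nabla L(G,d),\qquad d=d(F).
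\end{equation}
Suppose that $d(F')=d(F)=d$, and take $G=(1-s)F'+s\delta_y$. Then $h_z(F)=h_z(F')$ and $\nabla L(G,d)=s\nabla L(y,d)$. Divide \eqref{eq.tan} by $s$, let $s\downarrow0$, and use \eqref{eq.der} at $F'$. We get
\[
\nabla L(z,d)^\top\big\{J(F)^{-1}-J(F')^{-1}\big\}\nabla L(y,d)\ge0\quad\text{for all }y,z.
\]
Interchanging $F$ and $F'$ gives equality. The gradients span $\RR^m$ by \ref{c2}, so $J(F)=J(F')$.

Let $\mathcal N$ be the space of signed measures of total mass zero. We claim that
\begin{equation}
\label{eq.ker}
\nu\in\mathcal N,\quad\nabla L(\nu,d)=0\quad\Longrightarrow\quad\nabla^2L(\nu,d)=0.
\end{equation}
Let $\nu\ne0$, and let $G_0$ be uniform on its support. By \ref{c2}, for small $\epsilon>0$ there is a distribution $G$ with $\nabla L(G,d)=-\epsilon\nabla L(G_0,d)$. Then $F=(G+\epsilon G_0)/(1+\epsilon)$ has $d(F)=d$. For small $s>0$, $F+s\nu$ is a distribution with the same decision. Hence $J(F+s\nu)=J(F)$, which proves \eqref{eq.ker}.

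By \ref{c2}, the linear map $\Lambda_d\colon\nu\mapsto\nabla L(\nu,d)$ sends $\mathcal N$ onto $\RR^m$. Fix $d_0$, and choose $\nu_1,\ldots,\nu_m\in\mathcal N$ such that the matrix $B(d)$ with columns $\Lambda_d\nu_i$ is invertible on a ball around $d_0$. For $\nu\in\mathcal N$, put $c(\nu,d)=B(d)^{-1}\Lambda_d\nu$ on this ball. Differentiating $\Lambda_d\nu=B(d)c(\nu,d)$ gives
\[
B(d)\,\frac{\partial c(\nu,d)}{\partial d}=\nabla^2L(\nu,d)-\sum_ic_i(\nu,d)\nabla^2L(\nu_i,d).
\]
The right side vanishes, by \eqref{eq.ker} applied to $\nu-\sum_ic_i(\nu,d)\nu_i$. So $c(\nu,d)=c(\nu)$ on the ball, and $\ker\Lambda_d$ is constant there. Since $d_0$ is arbitrary and $D$ is connected, $\ker\Lambda_d$ is the same for all $d\in D$. It follows that $B(d)$ is invertible and $\Lambda_d\nu=B(d)c(\nu)$ on all of $D$.

Fix $z_0$, and define $T(z)=c(\delta_z-\delta_{z_0})$ and $\omega(d)=-B(d)^{-1}\nabla L(z_0,d)$. Then
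\[
\nabla L(F,d)=B(d)\Big\{\int T\,{\rm d}F-\omega(d)\Big\},
\]
so $d=d(F)$ if and only if $\omega(d)=\int T\,{\rm d}F$. By \ref{c2}, every $d$ equals some $d(F)$. Hence $\omega$ is a bijection of $D$ onto the convex hull of the range of $T$. Finally, $h_z(F)=L(z,\omega^{-1}(\int T\,{\rm d}F))$, so (b) implies that $L(z,\omega^{-1}(\cdot))$ is convex.
\end{pr}

\begin{pr}{Proof of Corollary \ref{cor.loc}}
The function $\rho$ is strictly convex and has a minimum, so it tends to infinity at infinity. The map $g=\nabla\rho$ is a local diffeomorphism with $g(0)=0$. Thus \ref{c1} and \ref{c2} hold. A quadratic form satisfies Theorem \ref{th.char}(c).

Conversely, suppose that the ordering always holds. Inequality \eqref{eq.tan} with $F=\delta_0$ and $G=\delta_z$ reads $\rho(z)\le g(z)^\top\nabla^2\rho(0)^{-1}g(z)$. Hence $\|g(z)\|\to\infty$ as $\|z\|\to\infty$, and the range of $g$ is closed. It is also open, so it is $\RR^m$. By \eqref{eq.ker} at $d=0$, the map $\nu\mapsto\nabla^2L(\nu,0)$ factors through $\Lambda_0$. Taking $\nu=\delta_z-\delta_0$, we obtain a linear map $C$ from $\RR^m$ to the symmetric matrices such that
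\[
\nabla^2\rho(z)=\nabla^2\rho(0)+C(g(z)).
\]
So $\nabla^2\rho(0)+C(y)$ is positive definite for every $y\in\RR^m$. This forces $C=0$.
\end{pr}

In the remaining proofs \ref{c3} is assumed. After a linear change of variable, $H=I$ and $f_j=R_j-\min R_j\in\CF_\kappa$. We write
\[
d_j=\hd_j,\quad x_j=\hd_{-j},\quad \bar d_j=\sum_{l\ne j}w_{jl}d_l,\quad V_j=\sum_{l\ne j}w_{jl}\|d_l-\bar d_j\|^2.
\]
The difference $\Delta=\hmucv-\hmuos$ equals $\sum_jp_j\Delta_j$, where $\Delta_j=f_j(x_j)-\sum_{l\ne j}w_{jl}f_j(d_l)$. By strong convexity,
\begin{equation}
\label{eq.jensen}
\sum_{l\ne j}w_{jl}f_j(d_l)\ge f_j(\bar d_j)+V_j/2.
\end{equation}
The next lemma compares two values of a function through its average gradient at other points.

\begin{lemma}
\label{lem.three}
Let $f\in\CF_\kappa$, and let $U$ be a random vector with finitely many values. Put $\gamma=\EE\nabla f(U)$ and $\tau=\EE\sigma(U-\EE U,\nabla f(U)-\gamma)$. Then $\tau\ge0$. Moreover, for all $x,y$ and $0\le\theta<1$, with $\xi=x-\EE U$ and $e=y-\EE U$,
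\[
2\{f(x)-f(y)\}\le2\ip\gamma{\xi-e}+\|\xi\|^2-\|e\|^2+\frac{\eta}{1-\theta^2}\|\xi-\theta e\|^2+\frac{2(1-\theta)}\eta\tau.
\]
\end{lemma}

\begin{pr}{Proof of Lemma \ref{lem.three}}
If $U'$ is an independent copy of $U$, then $2\tau=\EE\sigma(U-U',\nabla f(U)-\nabla f(U'))$, which is nonnegative by \eqref{eq.sector}.

We may assume that $\EE U=0$. The function $\phi=f-\ip\gamma\cdot-\frac12\|\cdot\|^2$ satisfies \eqref{eq.interp} with $c=\eta$. Put $g=\nabla\phi(\xi)$, $g'=\nabla\phi(e)$ and $G=\nabla\phi(U)$. Then $\EE G=0$ and $\tau=\EE\ip G{\eta U-G}$. For the pair $(\xi,e)$, \eqref{eq.interp} gives
\[
\phi(\xi)-\phi(e)\le\ip g{\xi-e}-\frac{\|g-g'\|^2}{2\eta}.
\]
Adding \eqref{eq.interp} for the pairs $(\xi,U)$ and $(U,e)$, and taking expectations, gives
\[
\phi(\xi)-\phi(e)\le\ip g\xi-\frac{\|g\|^2+\|g'\|^2}{2\eta}+\frac\tau\eta.
\]
Combine these bounds with weights $\theta$ and $1-\theta$. Since $\theta\|g-g'\|^2+(1-\theta)\|g'\|^2\ge\theta(1-\theta)\|g\|^2$,
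\[
\phi(\xi)-\phi(e)-\frac{1-\theta}\eta\tau\le\ip g{\xi-\theta e}-\frac{1-\theta^2}{2\eta}\|g\|^2\le\frac{\eta\|\xi-\theta e\|^2}{2(1-\theta^2)}.
\]
Substituting the definition of $\phi$ gives the result.
\end{pr}

\begin{pr}{Proof of Theorem \ref{th.equal}}
Put $r=k-1$ and $q=k-2$, so that $r^2=kq+1$. Expanding the products shows that
\begin{equation}
\label{eq.fact}
qP_k(\kappa)=kr^2\kappa(\kappa+q)^2-(k\kappa+q)(\kappa+kq)^2.
\end{equation}
The coefficients of $P_k$ change sign once, so there is exactly one positive root. Also, $P_k(1)=-r^4$ and, with $s=k-3$, $P_k(k/2)=k^2(1+15s+17s^2+5s^3)/8$. Hence $1<\kappa_k<k/2$.
\medskip

\noindent(a) It suffices to treat $\kappa=\kappa_k$. Then $0<\eta\le q/2$ and $\kappa\le kq$.
\medskip

\noindent{\it Step 1: coordinates.}
We regard a family $b=(b_1,\ldots,b_k)$ of vectors as one vector, with the inner product $\ip b{b'}=k^{-1}\sum_j\ip{b_j}{b'_j}$. A family is {\it centered} if $\sum_jb_j=0$. Centered families are orthogonal to constant ones. Define
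\[
\bar x_j=\frac1r\sum_{l\ne j}x_l,\qquad \gamma_j=\frac1r\sum_{l\ne j}\nabla f_j(x_l),\qquad a=\frac1k\sum_j(x_j-d_j),
\]
\[
\xi_j=x_j-\bar x_j,\qquad u_j=\bar d_j-d_j,\qquad v_j=\bar x_j-d_j-a,\qquad e_j=\bar d_j-\bar x_j.
\]
Regard $a$ as a constant family, and put $\zeta=q\xi$. The families $\xi,u,v$ are centered. So is $\gamma$, because the definition of $x_l$ gives
\begin{equation}
\label{eq.stat}
\sum_{j\ne l}\nabla f_j(x_l)=0\quad\text{for each }l.
\end{equation}
If $x_\bullet$ and $d_\bullet$ denote the averages over all $k$ indices, then $\bar x_j-x_\bullet=-\xi_j/k$ and $d_j-d_\bullet=-ru_j/k$. Hence $v=(ru-\xi)/k$, and
\begin{equation}
\label{eq.coord}
u=\frac{kv+\xi}r,\qquad e=\frac{v+\xi}r-a,\qquad \xi-e=\frac{\zeta-v}r+a.
\end{equation}
Let $\Av$ denote the average over the $kr$ ordered pairs $(j,l)$ with $j\ne l$. For centered $b$, put $b^\circ_{jl}=(rb_l+b_j)/k$. Since $\Av\ip{b_j}{b_l}=-\|b\|^2/r$,
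\begin{equation}
\label{eq.av}
\Av\|b^\circ_{jl}\|^2=\frac qk\|b\|^2.
\end{equation}
We have $x_l-\bar x_j=\xi^\circ_{jl}$ and $d_l-\bar d_j=-u^\circ_{jl}$. In particular, $k^{-1}\sum_jV_j=\frac qk\|u\|^2$.
\medskip

\noindent{\it Step 2: two constraints.}
Put $Q_{jl}=\nabla f_j(x_l)-\gamma_j$ and $\tau=\Av\sigma(\xi^\circ_{jl},Q_{jl})$. This is the average over $j$ of the quantity $\tau$ of Lemma \ref{lem.three}, for $f=f_j$ and $U=x_l$ with $l\ne j$ chosen uniformly. Hence $\tau\ge0$. We claim that
\begin{equation}
\label{eq.two}
\sigma_1\doteq\sigma(v,\gamma)\ge\kappa\|a\|^2-\tau,\qquad \sigma_2\doteq\sigma(\zeta,\gamma)\ge kq\,\tau.
\end{equation}
For the first inequality, use \eqref{eq.sector} and $\nabla f_j(d_j)=0$, and split each argument into its mean over $l$ and the deviation from that mean:
\[
0\le\Av\sigma\big(x_l-d_j,\nabla f_j(x_l)\big)=\sigma(v+a,\gamma)+\tau=\sigma_1-\kappa\|a\|^2+\tau.
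\]
For the second, note that $\sum_{l\ne j}Q_{jl}=0$ for each $j$, while \eqref{eq.stat} gives $\sum_{j\ne l}Q_{jl}=\gamma_l$ for each $l$. Therefore, $\Av\ip{b^\circ_{jl}}{Q_{jl}}=\ip b\gamma/k$ for every centered $b$. With $b=\gamma$, the Cauchy--Schwarz inequality and \eqref{eq.av} give $\Av\|Q_{jl}\|^2\ge\|\gamma\|^2/(kq)$. With $b=\xi$, we then get
\[
\tau\le\frac{\kappa+1}k\ip\xi\gamma-\frac{\kappa q}k\|\xi\|^2-\frac{\|\gamma\|^2}{kq}=\frac{\sigma_2}{kq}.
\]

\noindent{\it Step 3: consequences of the constraints.}
We show that
\begin{equation}
\label{eq.cons}
\begin{gathered}
\|\zeta\|\le\kappa\|v\|,\qquad \|\zeta-v\|\le\eta\|v\|,\\
\ip\gamma{\zeta-v}\le\kappa\eta\|v\|^2-2\kappa\|a\|^2-\frac q\kappa\tau.
\end{gathered}
\end{equation}
For any pair $(y,g)$ we have $\eta y=(g-y)+(\kappa y-g)$ and $\eta g=\kappa(g-y)+(\kappa y-g)$. So, whatever the sign of $\sigma=\sigma(y,g)$,
\begin{equation}
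\label{eq.four}
\min\big\{\ip y{g-y},\ \ip g{g-y},\ \ip y{\kappa y-g}\big\}\ge\frac\sigma\eta,\qquad \ip g{\kappa y-g}\ge\frac{\kappa\sigma}\eta.
\end{equation}
Applying \eqref{eq.four} to $(v,\gamma)$ and $(\zeta,\gamma)$ gives
\begin{equation}
\label{eq.gam}
\|\gamma\|^2\le\kappa^2\|v\|^2-\frac{2\kappa}\eta\sigma_1,\qquad \|\zeta\|^2\le\|\gamma\|^2-\frac2\eta\sigma_2.
\end{equation}
By \eqref{eq.two}, $\kappa\sigma_1+\sigma_2\ge(kq-\kappa)\tau\ge0$. The first inequality in \eqref{eq.cons} follows.

Next, use the identity $\|y-\frac{\kappa+1}{2\kappa}g\|^2=\frac{\eta^2}{4\kappa^2}\|g\|^2-\sigma(y,g)/\kappa$ for both pairs. Together with $\|b-b'\|^2\le2\|b\|^2+2\|b'\|^2$ and \eqref{eq.gam}, it gives
\[
\|\zeta-v\|^2\le\frac{\eta^2}{\kappa^2}\|\gamma\|^2-\frac2\kappa(\sigma_1+\sigma_2)\le\eta^2\|v\|^2-\frac2\kappa(\kappa\sigma_1+\sigma_2).
\]
This proves the second inequality.

Finally, \eqref{eq.four} gives $\ip\gamma\zeta\le\|\gamma\|^2-\sigma_2/\eta$ and $\ip\gamma v\ge\|\gamma\|^2/\kappa+\sigma_1/\eta$. By \eqref{eq.gam} and \eqref{eq.two},
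\begin{align*}
\ip\gamma{\zeta-v}&\le\kappa\eta\|v\|^2-\Big(2+\frac1\eta\Big)\sigma_1-\frac{\sigma_2}\eta\\
&\le\kappa\eta\|v\|^2-2\kappa\|a\|^2-\Big(\frac{kq-1}\eta-2\Big)\tau.
\end{align*}
Since $kq-1\ge2q$, $q/\eta\ge2$ and $q/\eta\ge q/\kappa$, the third inequality follows.
\medskip

\noindent{\it Step 4: the bound on $\Delta$.}
Put
\[
t=\frac\kappa q,\qquad \theta=\frac{1+t}{rt},\qquad K=\frac\eta{1-\theta^2}.
\]
Then $1-\theta=q\eta/(r\kappa)$, so $0<\theta<1$ and $K\theta^2=(1+t)\theta/(1+\theta)\le(1+t)/2$. Apply Lemma \ref{lem.three} to $f_j$, with $x=x_j$, $y=\bar d_j$ and $U$ as in Step 2, and average over $j$. By \eqref{eq.jensen} and \eqref{eq.coord},
\[
2\Delta\le\frac2r\ip\gamma{\zeta-v}+\Psi(\xi,v)+(K\theta^2-1)\|a\|^2+\frac{2q}{r\kappa}\tau,
\]
where
\[
\Psi(\xi,v)=\|\xi\|^2-\Big\|\frac{v+\xi}r\Big\|^2+K\Big\|\xi-\theta\,\frac{v+\xi}r\Big\|^2-\frac qk\Big\|\frac{kv+\xi}r\Big\|^2.
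\]
Since $K\theta^2-1\le t/2\le\kappa/r$, the third inequality in \eqref{eq.cons} absorbs the terms in $a$ and $\tau$. Thus,
\begin{equation}
\label{eq.almost}
2\Delta\le\frac{2\kappa\eta}r\|v\|^2+\Psi(\xi,v).
\end{equation}
Write $\Psi(\xi,v)=\alpha\|\xi\|^2-2\beta\ip\xi v+\chi\|v\|^2$. Here
\[
\alpha=1-\frac2{kr}+K\Big(1-\frac\theta r\Big)^2,\qquad \beta=\frac1r+\frac{K\theta}r\Big(1-\frac\theta r\Big)>0,
\]
and $\alpha-q\beta=q/(kr)+K(1-\theta/r)(1-\theta)>0$. In terms of $\zeta=q\xi$,
\[
\Psi(\xi,v)=\frac\beta q\|\zeta-v\|^2+\frac{\alpha-q\beta}{q^2}\|\zeta\|^2+\Big(\chi-\frac\beta q\Big)\|v\|^2.
\]
The first two inequalities in \eqref{eq.cons} become equalities at $\zeta=\kappa v$, that is, at $\xi=tv$. Hence $\Psi(\xi,v)\le\Psi(tv,v)$. Using $(1+t)/r=\theta t$, we find
\[
\Psi(tv,v)=\Big\{\kappa t^2(1-\theta^2)-\frac qk\frac{(k+t)^2}{r^2}\Big\}\|v\|^2.
\]
Also $\eta/r=t(1-\theta)$ and $1+\theta t=(k+t)/r$. Therefore, \eqref{eq.almost} and \eqref{eq.fact} give
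\[
2\Delta\le\Big\{\kappa(1+t)^2-\Big(\kappa+\frac qk\Big)\frac{(k+t)^2}{r^2}\Big\}\|v\|^2=\frac{P_k(\kappa)}{kqr^2}\|v\|^2=0.
\]

\noindent(b) Take unit vectors $d_1,\ldots,d_k\in\RR^{k-1}$ with $\ip{d_j}{d_l}=-1/r$ for $j\ne l$. They satisfy $\sum_jd_j=0$ and $\sum_jd_jd_j^\top=(k/r)I$. Use the quadratic risks of Remark \ref{rem.pop} with $A_j=I+\eta d_jd_j^\top$. Then
\[
\sum_{l\ne j}A_ld_l=-\kappa d_j,\qquad \sum_{l\ne j}A_ld_j=\frac{\kappa+kq}r\,d_j,
\]
so $x_j=-\kappa r\,d_j/(\kappa+kq)$. It follows that
\[
2f_j(x_j)=\frac{\kappa k^2(\kappa+q)^2}{(\kappa+kq)^2},\qquad 2f_j(d_l)=\frac{k(k\kappa+q)}{r^2}\quad(l\ne j).
\]
By \eqref{eq.fact}, $2\Delta=kqP_k(\kappa)/\{r^2(\kappa+kq)^2\}$, which is positive for $\kappa>\kappa_k$.
\medskip

\noindent(c) Uniformly for bounded $c$, $k^{-3}P_k(\sqrt{k/2}+c)=(4c-\frac32)\sqrt{k/2}+O(1)$. So the sign changes at $c=3/8+O(k^{-1/2})$.
\end{pr}

\begin{pr}{Proof of Theorem \ref{th.general}}
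Let $p=p_1=\pmax$. We prove two sufficient conditions and then give two counterexamples.
\medskip

\noindent{\it First sufficient condition.}
Put $M_j=\sum_{l\ne j}w_{jl}\|d_l-\bar d_j\|$, so that $M_j^2\le V_j$. By \eqref{eq.desc}, the bound $\|\nabla f_j(\bar d_j)\|\le\kappa\|\bar d_j-d_j\|$ and Corollary \ref{cor.zgh},
\[
f_j(x_j)-f_j(\bar d_j)\le\frac{\kappa\eta}2M_j\|\bar d_j-d_j\|+\frac{\kappa\eta^2}8V_j.
\]
Use $\|\bar d_j-d_j\|\le\|d_l-\bar d_j\|+\|d_l-d_j\|$ and $\|d_l-\bar d_j\|\le\sum_{l'\ne j}w_{jl'}\|d_l-d_{l'}\|$ to get
\[
M_j\|\bar d_j-d_j\|\le V_j+W_j,\qquad W_j=\sum_{l,l'\ne j}w_{jl}w_{jl'}\|d_l-d_{l'}\|\,\|d_l-d_j\|.
\]
Let $\sum^*$ denote summation over the ordered triples $(j,l,l')$ of distinct indices. We have $1-p_j\ge(1-p)(1-p_{l'})$. By the Cauchy--Schwarz inequality and the symmetry between $j$ and $l'$,
\begin{align*}
\sum_jp_jW_j&\le\frac1{1-p}{\sum}^*p_jp_lp_{l'}\frac{\|d_l-d_{l'}\|}{1-p_j}\,\frac{\|d_l-d_j\|}{1-p_{l'}}\\
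&\le\frac1{1-p}{\sum}^*p_jp_lp_{l'}\frac{\|d_l-d_{l'}\|^2}{(1-p_j)^2}=\frac2{1-p}\sum_jp_jV_j.
\end{align*}
Together with \eqref{eq.jensen}, this gives
\[
2\Delta\le\Big\{\kappa\eta\Big(1+\frac2{1-p}+\frac\eta4\Big)-1\Big\}\sum_jp_jV_j.
\]
If $\eta\le(1-p)/4$, the expression in braces is at most $\frac54\cdot\frac{49}{64}-1<0$, and $\kappa$ is safe.
\medskip

\noindent{\it Second sufficient condition.}
This is a stability argument of the type used by \citet{BE2002}. Let $x^*$ minimize $\bar f=\sum_jp_jf_j$, and put $g_j=\nabla f_j(x^*)$. The function $\sum_{l\ne j}w_{jl}f_l$ is $1$-strongly convex and has gradient $-od_jg_j$ at $x^*$. Hence $\|x_j-x^*\|\le od_1\|g_j\|$. Also $\|g_j\|\le\kappa\|d_j-x^*\|$. By \eqref{eq.desc},
\[
\sum_jp_jf_j(x_j)\le\bar f(x^*)+\frac12\kappa^2od_1(2+\kappa\,od_1)\sum_jp_j\|d_j-x^*\|^2.
\]
On the other hand, $f_j\ge0$, $f_j(d_j)=0$ and $w_{jl}\ge p_l$, so
\[
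\sum_jp_j\sum_{l\ne j}w_{jl}f_j(d_l)\ge\sum_lp_l\bar f(d_l)\ge\bar f(x^*)+\frac12\sum_lp_l\|d_l-x^*\|^2.
\]
Therefore, $\kappa$ is safe if
\begin{equation}
\label{eq.second}
\kappa^2od_1(2+\kappa\,od_1)\le1.
\end{equation}

\noindent{\it The lower bounds.}
Let $\eta=(1-p)/(9\sqrt p)$. If $p\ge1/5$, then $\eta\le(1-p)/4$, and the first condition applies. If $p<1/5$, then $od_1\le1/4$, $\kappa\sqrt{od_1}\le11/18$ and $\kappa\,od_1\le11/36$, so \eqref{eq.second} holds. For $\kappa=c/\sqrt p$, the left side of \eqref{eq.second} tends to $2c^2$ as $p\to0$. This gives the asymptotic lower bound.
\medskip

\noindent{\it First counterexample.}
Both counterexamples have $m=1$ and $f_j(d)=A_j(d-d_j)^2/2$. Take $(A_1,d_1)=(\kappa,1)$, and $(A_j,d_j)=(1,0)$ for $j\ge2$. Then $\Delta_1=0$. For $j\ge2$ put $w=w_{j1}$, and note that $p<w<1$ because $k\ge3$. We have
\[
2\Delta_j=\Big(\frac{\kappa w}{1+\eta w}\Big)^2-w=\frac{w(1-w)(\eta^2w-1)}{(1+\eta w)^2},
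\]
which is positive for $\eta=p^{-1/2}$. Hence $\kappa^*(\bp)\le1+p^{-1/2}$. This proves the asymptotic upper bound. It also proves the upper bound with constant $5$ when $p\le4/5$.
\medskip

\noindent{\it Second counterexample.}
Let $s=1-p<1/5$. Put $b=2s/p<1/2$ and $\kappa=1/(1-b)$. Then $\eta=2s/(1-3s)\le5s$, so it suffices to show that this $\kappa$ is not safe.

For $G\subseteq\{2,\ldots,k\}$, put $w=\sum_{l\in G}p_l/s$. The average of $4s^2w(1-w)$ over all subsets $G$ equals $\Gamma=\sum_{j\ge2}p_j(s-p_j)$, which is positive. Fix $G$ with $4s^2w(1-w)\ge\Gamma$. Take
\[
(A_1,d_1)=(\kappa,0),\qquad (A_l,d_l)=\begin{cases}(\kappa,1),&l\in G,\\(1,1-b),&l\ge2,\ l\notin G.\end{cases}
\]
Since $A_l=\kappa d_l$ for $l\ge2$, we have $x_1=\bar d_1+V_1/\bar d_1$, where $V_1=w(1-w)b^2$. Hence,
\[
2p\Delta_1=p\kappa(x_1^2-\bar d_1^2-V_1)>p\kappa V_1\ge\kappa\Gamma/p.
\]
For $j\ge2$, let $y$ be the average of the $d_l$ over $l\in(\{1\}\cup G)\setminus\{j\}$, with weights proportional to $p_l$. Then $y\le s<1-b$. Both $x_j$ and $\bar d_j$ are convex combinations of $y$ and $1-b$, and $x_j$ gives $y$ at least as much weight as $\bar d_j$ does. So $x_j\le\bar d_j\le d_j$, and
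\[
2\Delta_j=A_j\big\{(x_j-d_j)^2-(\bar d_j-d_j)^2-V_j\big\}\ge-\kappa V_j.
\]
Moreover, $V_j\le\sum_{l\ne j}w_{jl}d_l^2\le(s-p_j)/p$. Thus $2\sum_{j\ge2}p_j\Delta_j\ge-\kappa\Gamma/p$, and so $\Delta>0$.
\end{pr}

\begin{pr}{Proof of Theorem \ref{th.factor}}
Inequality \eqref{eq.interp} with $\phi=f_j$, $c=\kappa$ and $x=d_j$ gives $\|\nabla f_j\|^2\le2\kappa f_j$. By \eqref{eq.desc} and Corollary \ref{cor.zgh},
\[
\sqrt{f_j(x_j)}\le\sqrt{f_j(\bar d_j)}+\sqrt{\kappa/2}\,\|x_j-\bar d_j\|\le\sqrt{f_j(\bar d_j)}+\frac\eta2\sqrt{V_j/2}.
\]
The Cauchy--Schwarz inequality and \eqref{eq.jensen} yield
\[
f_j(x_j)\le\Big(1+\frac{\eta^2}4\Big)\Big\{f_j(\bar d_j)+\frac{V_j}2\Big\}\le\Big(1+\frac{\eta^2}4\Big)\sum_{l\ne j}w_{jl}f_j(d_l).
\]
Averaging with the weights $p_j$ proves the first inequality. The second follows because $\hmuin\ge0$.

For sharpness, let $\bp=(1-2\epsilon,\epsilon,\epsilon)$, and use quadratic risks with
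\[
A_1=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\qquad
A_{2},A_3=\frac1{\kappa+1}\begin{pmatrix}\kappa^2+1&\pm\eta\sqrt\kappa\\ \pm\eta\sqrt\kappa&2\kappa\end{pmatrix},
\]
$d_1=(0,-2/(\eta\sqrt\kappa))^\top$ and $d_2,d_3=(\pm1,0)^\top$. Each matrix has trace $\kappa+1$ and determinant $\kappa$, so its eigenvalues are $1$ and $\kappa$. We find $x_1=(0,\eta/(2\sqrt\kappa))^\top$, and
\[
2f_1(x_1)=\Big(\frac\eta2+\frac2\eta\Big)^2,\qquad 2f_1(d_2)=2f_1(d_3)=1+\frac4{\eta^2}.
\]
The ratio of these values is $1+\eta^2/4$. As $\epsilon\to0$, the points $x_2,x_3$ stay bounded, so the terms $j=2,3$ of \eqref{eq.est} vanish. Since $\hmuin=0$, both inequalities are sharp.
\end{pr}

\end{document}
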